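# Transfer Learning from a Pre-trained Model: Minimax Analysis and the Memorization Cost of Super-acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transfer learning for nonparametric regression when the source, without knowing the target task, publishes a model of $B$ bits in place of its data. Cai and Pu showed that, given the source data, a target function can be estimated faster than either task can be solved alone. We prove that a pre-trained model can deliver this super-acceleration only by memorizing noise.

For a rough source and a target that is smoother in its own features, we determine the minimax risk, up to logarithmic factors, in terms of the two sample sizes, the bias strength and $B$. One adaptive algorithm attains it. The risk keeps decreasing after the model is large enough to be optimal for the source. If the source is rough enough, the full rate requires that a constant fraction of the training noise be recoverable from the model.

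We then give a lower bound for every source class in Gaussian regression with fixed design. To match the data at an accuracy that the source itself cannot reach, a model must retain information about the noise of the order of the local metric entropy at that accuracy. The proof uses a new data processing inequality for sub-Gaussian priors.

## 1 Introduction

Transfer learning uses data from a source domain to improve estimation in a related target domain. Its minimax theory usually assumes that one analyst holds both samples (Cai and Wei, 2021; Reeve et al., 2021; Cai and Pu, 2024). In many applications the source instead trains a model once, publishes it, and withholds the data. The model is later adapted to tasks that the source did not anticipate.

Consider $n_Q$ target observations $Y_i=f(X_i)+z_i$ and $n_P\ge n_Q$ source observations $Y_i'=g(X_i')+z_i'$ with covariates in $[0,1]^d$. Cai and Pu (2024) assume that $f$ is $\beta_Q$-smooth, that $g$ is $\beta_P$-smooth, and that $f-g$ is within $L_1$ distance $\epsilon$ of a polynomial. For $\beta_P<\beta_Q$ their minimax risk is, up to logarithmic factors,

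$$
n_P^{-\frac{2\beta_Q}{2\beta_Q+d}}+(\epsilon\wedge r_Q)\,r_Q+\frac1{n_Q},\qquad r_Q=n_Q^{-\frac{\beta_Q}{2\beta_Q+d}}. \tag{1}
$$

The roughness of $g$ does not appear in (1), which they call *auto-smoothing*. The risk can also be far below the risks of both separate tasks, which they call *super-acceleration*.

Under super-acceleration the target uses components of the source data that the source cannot tell apart from noise. A model trained only to estimate $g$ has no reason to keep those components. We ask whether some other model can keep them, and at what cost.

### 1.1 Main Results and Our Contribution

We let $f=u\circ\varphi$, where $u$ is $\beta_Q$-smooth and the feature map $\varphi$ is known only to the target. The source may publish any $B$-bit function of its sample. Put $a=d/\beta_Q$ and $b=d/\beta_P$, so that $a<b$. Theorems 1 and 2 show that the minimax risk is, up to logarithmic factors,

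$$
(\delta_B\wedge r_Q)^2+(\epsilon\wedge r_Q)\,r_Q+\frac1{n_Q}, \tag{2}
$$

where

$$
\delta_B=n_P^{-\frac1{2+a}}+B^{-\frac1a}+\min\Big\{(n_PB)^{-\frac1{2+a+b}},\;B^{-\frac1{2+a}}\Big\}. \tag{3}
$$

Letting $B\to\infty$ recovers (1). For finite $B$ there are three findings.

1. **Overparameterization is necessary.** A minimax estimator of $g$ needs about $n_P^{b/(2+b)}$ bits. Attaining the first term of (1) takes about $n_P^{\min\{1,\,b/(2+a)\}}$ bits, which is polynomially more.

2. **The additional bits store noise.** Any model that attains this rate allows the source noise to be partly reconstructed. If $b\ge 2+a$, a constant fraction of its total variance is recoverable (Theorem 3).

3. **The cost arises for every source class.** Let $G$ be any class, observed in Gaussian noise at $n$ fixed design points. Let $H(\delta)$ be its local metric entropy and put $A=H(\delta)/(n\delta^2)$. The source cannot reach accuracy $\delta$ when $A$ is large. Suppose a model gives accuracy $\delta$ to every target that knows a list of $2^m$ candidate functions, where $m\gtrsim n\delta^2/A$. Then it retains at least of order $mA$ bits about the noise (Theorem 4).

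The bound $mA$ is sharp up to constants whenever entropy and Kolmogorov dimension are comparable (Theorem 5). Other classes can cost much more. For an $\ell_1$ ball, the required size jumps by a factor of nearly $\sqrt n$ as super-acceleration sets in (Theorem 6).

### 1.2 Related Literature

The posterior drift model, the last two terms of (2), and the confidence thresholding step of our algorithm are due to Cai and Pu (2024). Work on hypothesis transfer and on adapting pre-trained predictors makes assumptions about a given source model (Kuzborskij and Orabona, 2013; Fukuchi et al., 2026; Li and Zhang, 2026; Zhou, 2026). We optimize over all source models of a given size.

Brown et al. (2021) showed that memorization is necessary in certain prediction problems. The closest work to ours is Feldman, Kornowski and Lyu (2025), who derive memorization bounds from strong data processing inequalities for Gaussian and Boolean cluster problems. A recent preprint (arXiv:2612.46744) applies this method to Gaussian mean estimation. We use their measure of memorization and the same general route. Those arguments start from specific priors with known contraction coefficients. An arbitrary function class need not support such a prior, and Lemma 2 is what lets us treat it.

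Nonparametric estimation under bit constraints was studied by Zhu and Lafferty (2018) and Szabó and van Zanten (2020). There the difficulty is that the data are divided among machines. Here one machine holds the entire source sample but does not know the task. Our treatment of product priors follows the tensorization method of that field; see Braverman et al. (2016) and Polyanskiy and Wu (2025).

Reducing data before its use is known is also the subject of work on exact and approximate sufficiency (Hayashi and Tan, 2018; de Heide, 2026) and on compression for invariant tasks (Dubois et al., 2021). Our lower bounds require only that rates of estimation be preserved. Bickel and Ritov (2003) examined the related conflict between estimating a function optimally and plugging the estimate into many functionals. We place no restriction on how the published model is used.

### 1.3 Organization and Notation

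Section 2 formulates the problem. Section 3 gives the algorithm and the minimax risk, and Section 4 treats reconstruction of the noise. Section 5 covers general source classes, and Section 6 lists open questions. All proofs are in Section 7.

We write $n=n_P$ and $\ell=\ln n$. The Lebesgue $L_p$ norm is $\|\cdot\|_p$ and the Euclidean norm is $|\cdot|$. Mutual information $I$ and divergence $\mathrm{KL}$ are in nats. Positive constants $c,C$ may change from line to line. They never depend on $n_P,n_Q,B,\epsilon$ or $\varphi$, and in Section 5 they are universal.

## 2 Problem Formulation

Let $\mathcal H(\beta,L)$ be the Hölder ball of smoothness $\beta$ and radius $L$ on $[0,1]^d$; its members are bounded by $L$. Let $\mathrm{Poly}(M,T)$ be the polynomials of degree at most $T$ with coefficients in $[-M,M]$, where $M>0$.

The two samples are independent, and each is i.i.d. The covariate densities are unknown and take values in $[C^L,C^U]$, where $0<C^L\le1\le C^U$. In both domains the noise satisfies $\mathbb E(e^{\lambda z}\mid X)\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

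**Definition 1 (Parameter space).** A *feature map* is a measurable map $\varphi:[0,1]^d\to[0,1]^d$ that sends the uniform distribution to itself. The space $F_\varphi$ consists of the pairs $(Q,P)$ satisfying the conditions above for which

$$
f=u\circ\varphi,\qquad u\in\mathcal H(\beta_Q,L_Q),\qquad g\in\mathcal H(\beta_P,L_P),\qquad \min_{\psi\in \mathrm{Poly}(M,T)}\|f-g-\psi\|_1\le\epsilon .
$$

The identity map gives the model of Cai and Pu. For other maps, $f$ can look rough to the source while being smooth to the target.

**Definition 2 (Release).** A *release of size $B$* is a possibly randomized map from the source sample and a seed $U$ to a string $S\in\{0,1\}^B$. The seed is independent of the data and is known to the target.

The weights of a fitted network, a sketch and a subsample are all releases. The target estimator $\hat f$ may use $S$, $U$, $\varphi$ and the target sample. The minimax risk is

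$$
R_B=\inf_{\text{release}}\ \sup_{\varphi}\ \inf_{\hat f}\ \sup_{(Q,P)\in F_\varphi}\mathbb E\|\hat f-f\|_2^2 .
$$

We assume $\beta_P<\beta_Q$, $3\le n_Q\le n_P$ and $B\ge1$. This is the regime in which the algorithm of Cai and Pu refits the source data at a bandwidth chosen for the target. In their other super-acceleration regime, where $n_P\ll n_Q$, their algorithm does not use the source sample.

## 3 Minimax Risk

### 3.1 Local Polynomial Regression

Fix an integer $l\ge\beta_Q$, and let $J$ be a power of $2^d$. The *fit on $J$ cubes* divides $[0,1]^d$ into $J$ equal cubes and fits a polynomial of degree $l$ by least squares in each. Ties are resolved by taking the solution of minimum norm. The following facts are standard.

**Lemma 1.** *Let $Z_1,\dots,Z_N$ be i.i.d. with density in $[C^L,C^U]$. Outside an event of probability $CJe^{-cN/J}$ determined by the $Z_i$, the fit to responses $y_i$ is $\sum_i\lambda_i(t)y_i$. The weight $\lambda_i$ depends only on the design and vanishes outside the cube containing $Z_i$, and*

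$$
|\lambda_i(t)|\le \frac{CJ}{N},\qquad \sum_i|\lambda_i(t)|\le C,\qquad \sum_i\lambda_i(t)^2\le\frac{CJ}{N},\qquad \|\lambda_i\|_1\le \frac CN .
$$

*For $h\in\mathcal H(\beta,L)$ with $\beta\le l$, one also has $\|\sum_i\lambda_i h(Z_i)-h\|_\infty\le CJ^{-\beta/d}$.*

### 3.2 The Relabeling Algorithm

The source publishes some of its design points, with labels that have been denoised to several different degrees using the whole sample. The target smooths these labels in its own features. Let $\mathcal K$ be the set of powers of $2^d$ not exceeding $n$.

**Algorithm 1.**

*At the source:*

1. For every $k\in\mathcal K$, compute the fit $\hat g_k$ on $k$ cubes. Put $V_{i,k}=\hat g_k(X_i')$ and $V_{i,\infty}=Y_i'$. Clip these labels to $[-n,n]$ and round them to multiples of $1/n$.

2. Let $N=n\wedge\lfloor B/(C_0\ell^2)\rfloor$. For each $i\le N$, publish all the labels $V_{i,k}$ and the first $\lceil\ell^2\rceil$ binary digits of each coordinate of $X_i'$. The constant $C_0=C_0(d)$ is chosen so that this takes at most $B$ bits.

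*At the target:*

3. Complete the published digits with independent random digits to obtain $\tilde X_i$. Put $Z_i=\varphi(\tilde X_i)$.

4. Let $\psi$ range over a grid of $\mathrm{Poly}(M,T)$ with coefficient spacing $1/n_Q$. For every $\psi$, $k\in\mathcal K\cup\{\infty\}$ and $J\in\mathcal K$, let $\hat u_{k,J,\psi}$ be the fit on $J$ cubes to the pairs $(Z_i,V_{i,k}+\psi(\tilde X_i))$.

5. For every $J'\in\mathcal K$, let $\hat u^{\rm ref}_{J'}$ be the fit on $J'$ cubes to the pairs $(\varphi(X_i),Y_i)$ in the first half of the target sample. Form candidates by clipping each $\hat u_{k,J,\psi}$ pointwise to each band $\hat u^{\rm ref}_{J'}\pm\ell\sqrt{J'/n_Q}$. Include the $\hat u^{\rm ref}_{J'}$ as candidates too.

6. Truncate every candidate to $[-L_Q,L_Q]$ and compose it with $\varphi$. Return the one with the least squared error on the second half of the target sample.

Step 5 is the confidence thresholding of Cai and Pu. The algorithm does not use $\beta_P$, $\beta_Q$ or $\epsilon$, apart from the requirement $l\ge\beta_Q$. For fixed $d,l,T$ it takes polynomially many operations and evaluations of $\varphi$.

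### 3.3 Minimax Risk

**Theorem 1 (Adaptive upper bound).** *The output of Algorithm 1 satisfies*

$$
\sup_\varphi\sup_{(Q,P)\in F_\varphi}\mathbb E\|\hat f-f\|_2^2\le C\ell^{C}\Big((\delta_B\wedge r_Q)^2+(\epsilon\wedge r_Q)r_Q+\frac1{n_Q}\Big).
$$

No release improves on this by more than logarithmic factors, even if it is designed with knowledge of the smoothness and the bias strength.

**Theorem 2 (Minimax lower bound).**

$$
R_B\ge c\Big(\frac{(\delta_B\wedge r_Q)^2}{\ell}+(\epsilon\wedge r_Q)r_Q+\frac1{n_Q}\Big).
$$

### 3.4 Discussion

Suppose that $\delta_B\le r_Q$ and that the first term of (2) dominates. The risk then has up to four regimes.

| Model size | Risk, up to logarithmic factors |
|---|---|
| $B\le n^{a/(2+b)}$ | $B^{-2/a}$ |
| $n^{a/(2+b)}\le B\le n^{\min\{b/(2+a),\,(2+a)/b\}}$ | $(nB)^{-2/(2+a+b)}$ |
| $n^{(2+a)/b}\le B\le n$, if $b>2+a$ | $B^{-2/(2+a)}$ |
| $B\ge n^{\min\{1,\,b/(2+a)\}}$ | $n^{-2/(2+a)}$ |

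The first regime ends at the source's own minimax rate $n^{-2/(2+b)}$, and super-acceleration begins there. In the second regime the risk depends on $\beta_P$, so auto-smoothing fails. In the third, no model is substantially better than a subsample of the raw data.

For example, take $d=4$, $\beta_P=1$ and $\beta_Q=4$. A model of size about $n^{2/3}$ is optimal for the source. The best model of that size gives target risk $n^{-10/21}$. The data give $n^{-2/3}$, and matching them takes nearly $n$ bits.

**Remark 1.** The cost comes from not knowing the task. A source that knew $\varphi$ could fit its responses, and each monomial of degree at most $T$, on $J\asymp n^{a/(2+a)}$ cubes in the feature space. By linearity, these $O(J)$ coefficients supply the fits needed in Step 4.

## 4 Memorization of the Source Noise

A bound on size does not say what a model contains. We now show that it contains the training noise. Take uniform designs and $N(0,\sigma^2)$ noise, and define

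$$
\mathrm{Rec}(g)=\frac1{\sigma^2}\sum_{i=1}^n\mathbb E_g\Big[\big(\mathbb E_g[z_i'\mid S,U,X_1',\dots,X_n']\big)^2\Big].
$$

Thus $\mathrm{Rec}(g)/n$ is the fraction of the noise variance that an observer who knows $g$ and the design can explain using the release. Without the release this fraction is zero.

**Theorem 3 (Reconstruction).** *There is $c>0$ with the following property. Let $n\ge1/c$, $1\le K\le n^c$ and $n_Q\le cK^{-(1+a/2)}n$. Suppose that a release of any finite size admits, for every $\varphi$, an estimator with risk at most $Kn^{-2/(2+a)}$ on all pairs in $F_\varphi$ with $f=g$. Then*

$$
\sup_{g\in\mathcal H(\beta_P,L_P)}\mathrm{Rec}(g)\ge cK^{-(2+a+b/2)}\,n^{\min\{1,\,b/(2+a)\}} .
$$

For bounded $K$ and $d/\beta_P\ge2+d/\beta_Q$, the right side is a constant multiple of $n$.

## 5 General Source Classes

We now remove the smoothness assumptions. The source observes

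$$
Y_i=g(x_i)+z_i,\qquad z_i\stackrel{iid}{\sim}N(0,1),\qquad i=1,\dots,n,
$$

at arbitrary fixed points. We identify functions with vectors in $\mathbb R^n$ and write $\|h\|_n^2=|h|^2/n$. The source knows that $g\in G$, where $G\subset\mathbb R^n$ is any set. The target has $f=g$ and knows a smaller class $F\subset G$ that contains it.

**Definition 3.** Let $m\ge1$ be an integer. A release is *$(m,\delta)$-transferable* if, for every $F\subset G$ with at most $2^m$ elements, there is an estimator $\hat f_F(S,U)$ such that

$$
\mathbb P_g(\|\hat f_F-g\|_n\le\delta)\ge3/4\qquad\text{for all }g\in F.
$$

The least size of such a release is $B^*(m,\delta)$. The *memorization* of a release is $\mathrm{Mem}=\sup_{g\in G}I_g(S;Y\mid U)$.

Since $g$ is fixed in $I_g$, memorization counts only information about the noise. It is at most $B\ln2$. With the raw data, least squares over $F$ meets the requirement of Definition 3 whenever $m\le cn\delta^2$.

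Let $H(\delta)$ be the logarithm of the largest cardinality of a subset of $G$ whose pairwise $\|\cdot\|_n$ distances lie in $(2\delta,8\delta]$. Put

$$
A=\frac{H(\delta)}{n\delta^2}.
$$

By Fano's inequality, when $H(\delta)$ is large the source needs at least of order $A$ replicates of its experiment to estimate $g$ to accuracy $\delta$. So $A$ measures the amount of super-acceleration requested.

**Theorem 4 (Lower bound for every class).** *If $m\le H(\delta)/8$, every $(m,\delta)$-transferable release satisfies*

$$
\mathrm{Mem}\ge c\,mA-32\,n\delta^2 .
$$

Take $m\asymp n\delta^2$, so that the release does as well as the data. If $A$ exceeds a constant, then $\mathrm{Mem}\gtrsim H(\delta)$. The model must be large enough to describe $g$ to accuracy $\delta$, although the source cannot learn $g$ to that accuracy.

The theorem rests on the following inequality, which assumes no independence between coordinates.

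**Lemma 2 (Data processing for sub-Gaussian priors).** *Let $\theta$ be a finitely supported random vector with $\mathbb Ee^{\langle x,\theta\rangle}\le e^{\rho|x|^2/2}$ for all $x$. Let $Y=\theta+\xi$, where $\xi$ is an independent standard Gaussian vector. If $S$ is a randomized function of $Y$ with finitely many values, then*

$$
I(\theta;S)\le50\rho\Big(I(S;Y\mid\theta)+\tfrac12\mathbb E|\theta|^2\Big).
$$

**Remark 2.** The last term cannot be dropped. Let $\theta$ have independent $\pm\sqrt\rho$ coordinates on one of two equal blocks, chosen at random, and vanish on the other. Let $S$ name the block on which $Y$ has the larger norm. As the blocks grow, $I(\theta;S)\to\ln2$ while $I(S;Y\mid\theta)\to0$. An ordinary strong data processing inequality therefore fails under the hypothesis of Lemma 2.

For the upper bound, define the Kolmogorov dimension $\kappa(\delta)$ as the least dimension of a linear subspace within $\|\cdot\|_n$ distance $\delta$ of every point of $G$.

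**Theorem 5 (Upper bound).** *There is a universal $c_0>0$ such that, for $m\le c_0^2n\delta^2$,*

$$
B^*(m,\delta)\le Cm\Big(1+\frac{\kappa(c_0\delta)}{n\delta^2}\Big).
$$

*If some estimator satisfies $\sup_{g\in G}\mathbb E\|\hat g-g\|_n^2\le c_0^2\delta^2$, then $B^*(m,\delta)\le Cm$.*

Whenever $\kappa(c_0\delta)\lesssim H(\delta)$, Theorems 4 and 5 give

$$
B^*(m,\delta)\asymp mA\qquad\text{for}\qquad Cn\delta^2/A\le m\le cn\delta^2 .
$$

In words, the required size is the complexity of the target task multiplied by the amount of super-acceleration. For instance, consider the Sobolev ellipsoid $\sum_jj^{2/b}g_j^2\le1$ in a $\|\cdot\|_n$-orthonormal basis. For small $\delta$, truncation and a volume argument show that $\kappa(c_0\delta)$ and $H(\delta)$ are both of order $\delta^{-b}\wedge n$.

When the Kolmogorov dimension is much larger than the entropy, it can be the dimension that determines the size.

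**Theorem 6 (Sparse sources).** *Let $G$ be the unit $\ell_1$ ball in a $\|\cdot\|_n$-orthonormal basis, and let $m\le c_0^2n\delta^2$. If $\delta^2\ge C\sqrt{\ell/n}$, then $B^*(m,\delta)\le Cm$. If $\delta^2\le c/\sqrt{n\ell}$, then*

$$
\frac{c\,m}{\delta^2\ell}\le B^*(m,\delta)\le\frac{C\,m}{\delta^2}.
$$

The quantity $m/\delta^2$ is the order of the sample size needed to choose among $2^m$ functions at accuracy $\delta$. Below the threshold, therefore, one bit of the best model is worth about one raw observation.

## 6 Discussion

The rates of transfer learning with shared data remain attainable from a pre-trained model. Under super-acceleration, however, the model has to retain noise, whatever the training method and however the target uses it.

Several questions remain open.

- Theorems 1 and 2 differ by logarithmic factors.
- Their lower bound uses irregular feature maps. Known restrictions on $\varphi$ can reduce the cost, as Remark 1 shows in the extreme case.
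- Theorem 4 is proved for fixed design and Gaussian noise. It is uninformative when $m$ is much smaller than $n\delta^2/A$.
- We have not determined $B^*$ for every class whose entropy and Kolmogorov dimension differ.

## 7 Proofs

### 7.1 Two Standard Information Inequalities

Suppose that $\mathbb E_Pe^{\langle x,V\rangle}\le e^{\rho|x|^2/2}$ for all $x$. The Donsker–Varadhan inequality, optimized over $x$, gives

$$
|\mathbb E_{P'}V|^2\le2\rho\,\mathrm{KL}(P'\|P). \tag{4}
$$

Next, let $(\theta_\nu,y_\nu)$ be independent pairs, and let $S$ be conditionally independent of $\theta$ given $y$. Put $S_\nu=(S,\theta_{<\nu})$. Then $\theta_\nu\to y_\nu\to S_\nu$ is a Markov chain, and

$$
I(\theta;S)=\sum_\nu I(\theta_\nu;S_\nu),\qquad \sum_\nu I(y_\nu;S_\nu)\le I(y;S). \tag{5}
$$

The equality is the chain rule. For the inequality, $\theta_{<\nu}$ can be generated from $y_{<\nu}$ independently of $(y_\nu,S)$. Hence $I(y_\nu;S_\nu)\le I(y_\nu;S,y_{<\nu})$, and these terms sum to $I(y;S)$.

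### 7.2 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Rescale each cube to $[0,1]^d$ and multiply its monomial Gram matrix by $J/N$. The expectation of this matrix has eigenvalues in $[c,C]$. Apply Bernstein's inequality to its entries and take a union bound over the cubes. Outside the stated event, all these matrices have eigenvalues in $[c/2,2C]$ and every cube contains at most $CN/J$ points.

The least squares formula then gives the first bound on the weights, and the other three follow from it. The fit reproduces polynomials, so Taylor's theorem gives the bias bound. ∎

*Proof of Theorem 1.* The output is bounded, so we may assume that $n_Q$ exceeds any given constant.

**Selection.** For a truncated candidate $f_1$, the excess loss $(Y-f_1(X))^2-(Y-f(X))^2$ has mean $\|f_1-f\|_{L_2(Q)}^2$. It satisfies Bernstein's moment condition with variance at most a constant times this mean. The logarithm of the number of candidates is at most $C\ell$. Bernstein's inequality and a union bound give the usual hold-out inequality

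$$
\mathbb E\|\hat f-f\|_2^2\le C\min_{\text{candidates}}\mathbb E\|f_1-f\|_2^2+C\ell/n_Q .
$$

Composition with $\varphi$ preserves $L_2$ norms, so we work with $u$. Because of the truncation, we may discard events of probability $C/n_Q$.

**The reference fit.** Take $J'\asymp n_Q^{a/(2+a)}$ and put $e=\ell\sqrt{J'/n_Q}\asymp\ell r_Q$. On the event of Lemma 1, the bias is at most $Cr_Q$. The noise in each of the $O(J')$ fitted coefficients is sub-Gaussian with variance proxy $CJ'/n_Q$. Therefore

$$
\|\hat u^{\rm ref}_{J'}-u\|_\infty\le e \tag{6}
$$

with probability at least $1-C/n_Q$. This candidate has risk at most $C\ell^2r_Q^2$.

**Choice of resolutions.** Put $\gamma=\max(2,5/a)$ and $\delta=\ell^\gamma\delta_B$. If $\delta\ge1$, the reference fit already proves the theorem. Otherwise take powers of $2^d$ with $J\asymp\delta^{-a}$ and $k_0\asymp\delta^{-b}$.

By (3), $1\le\delta^{-a}\le\ell^{-5}(B\wedge n)$. Consequently $N\ge c\min(n,B/\ell^2)$ and $N/J\ge c\ell^3$. Definition (3) also gives

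$$
\frac Jn\le C\delta^2,\qquad \frac JB\Big(1\wedge\frac{k_0}n\Big)\le C\ell^{-4}\delta^2. \tag{7}
$$

Choose $k=k_0$ if $k_0\le n/\ell^2$, and $k=\infty$ otherwise. The $\tilde X_i$ are i.i.d. with density in $[C^L,C^U]$, and so are the $Z_i$. Outside an event of probability $C/n$, Lemma 1 therefore applies to the fit on the $Z_i$, and also to $\hat g_k$ if $k$ is finite. All expectations below are restricted to these good design events. Let $\lambda_i$ be the weights of the fit on the $Z_i$.

**The labels.** We can write

$$
V_{i,k}=g(\tilde X_i)+b_i+\zeta_i+o_i .
$$

Here $b_i$ collects the smoothing bias and the effect of replacing $X_i'$ by $\tilde X_i$, so $|b_i|\le C\delta$. The term $\zeta_i$ is linear in the source noise. The term $o_i$ comes from clipping and rounding. The unclipped labels have bounded fourth moments given the design, so the conditional second moment of $o_i$ is at most $C/n^2$.

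If $k=\infty$, then $\zeta_i=z_i'$. Since $k_0>n/\ell^2$, Lemma 1 and (7) give

$$
\mathbb E\Big\|\sum_i\lambda_i\zeta_i\Big\|_2^2\le \frac{CJ}N\le C\Big(\frac Jn+\frac{\ell^2J}B\Big)\le C\delta^2 .
$$

If $k=k_0$, write $\zeta=\Omega z'$. Let $N_{\max}$ be the largest number of the points $X_1',\dots,X_N'$ in one of the $k$ cubes. By Lemma 1, the absolute row sums of $\Omega$ are at most $C$ and its absolute column sums are at most $CkN_{\max}/n$. Hence $\|\Omega\|_{\rm op}^2\le CkN_{\max}/n$. Binomial tail bounds give $\mathbb EN_{\max}\le C(N/k+\ell)$. Using (7) and $k\le n/\ell^2$,

$$
\mathbb E\Big\|\sum_i\lambda_i\zeta_i\Big\|_2^2\le C\Big(\frac Jn+\frac{\ell Jk}{nN}\Big)\le C\delta^2 .
$$

**Thresholding.** Write $f=g+\psi_0+h$ with $\|h\|_1\le\epsilon$. Take a grid point $\psi$ with $\|\psi-\psi_0\|_\infty\le C/n_Q$. Then $\hat u_{k,J,\psi}-u=\Delta_1+\Delta_2$, where $\Delta_2=-\sum_i\lambda_ih(\tilde X_i)$. Lemma 1 and the preceding bounds give

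$$
\mathbb E\|\Delta_1\|_2^2\le C(\delta^2+n_Q^{-2}),\qquad \mathbb E\|\Delta_2\|_1\le C\epsilon .
$$

On the event (6), the band contains $u$. The pointwise squared error after clipping is then at most

$$
\big(|\Delta_1+\Delta_2|\wedge2e\big)^2\le2\Delta_1^2+4e|\Delta_2| .
$$

This candidate has risk at most $C(\delta^2+\ell\epsilon r_Q+1/n_Q)$. Taking the better of the two candidates proves the theorem. ∎

### 7.3 Proof of Theorem 2

Use uniform designs and $N(0,\sigma^2)$ noise.

**Construction.** Fix a nonzero smooth function $w$ with compact support in $(0,1)^d$ and $|w|\le1$, which changes sign under the reflection $x_1\mapsto1-x_1$. For a dyadic cube $\nu$, let $w_\nu$ be the copy of $w$ rescaled to that cube, with the same height.

Let $c_1$ be a small constant and let $\delta\le c_1$. Take $m$ and $k$ to be the largest powers of $2^d$ with $\delta\le c_1m^{-1/a}$ and $\delta\le c_1k^{-1/b}$. Then $m\asymp\delta^{-a}$, $k\asymp\delta^{-b}$ and $m\le k$. Divide $[0,1]^d$ into $m$ large cubes, indexed by $j$, and into $k$ small cubes, indexed by $\nu$. Let $j(\nu)$ be the large cube containing $\nu$.

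For $s\in\{\pm1\}^k$, let $\varphi_s$ dilate each small cube $\nu$ onto $j(\nu)$, with a reflection in the first coordinate if $s_\nu=-1$. This map preserves the uniform distribution. For $\omega\in\{\pm1\}^m$, put $u_\omega=\delta\sum_j\omega_jw_j$. Then

$$
f=g=u_\omega\circ\varphi_s=\delta\sum_\nu\theta_\nu w_\nu,\qquad \theta_\nu=\omega_{j(\nu)}s_\nu .
$$

For small $c_1$ we have $u_\omega\in\mathcal H(\beta_Q,L_Q)$ and $g\in\mathcal H(\beta_P,L_P)$. Draw $s$ and $\omega$ independently and uniformly. The vector $\theta$ is then uniform on $\{\pm1\}^k$.

**Reduction to information.** Let $X'$ be the source design and put $\mathcal I=I(\theta;S\mid X',U)$. The source sample depends on $(s,\omega)$ only through $\theta$, and $X'$ is independent of $\theta$. Hence $I(\omega;S\mid s,U)\le\mathcal I$. The target sample adds at most $n_Q\delta^2/(2\sigma^2)$, which bounds its divergence from a sample with $f=0$.

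Let $\hat\omega_j$ be the target's posterior mean of $\omega_j$. By Pinsker's inequality and the independence of the $\omega_j$, the sum $\sum_j\mathbb E\hat\omega_j^2$ is at most twice the target's information about $\omega$. The functions $w_j\circ\varphi_s$ are orthogonal with squared norm $\|w\|_2^2/m$. The Bayes risk is therefore at least

$$
\delta^2\|w\|_2^2\Big(1-\frac{2\mathcal I+n_Q\delta^2/\sigma^2}{m}\Big). \tag{8}
$$

**Bounding the information.** Condition on $(X',U)$. Let $N_\nu$ be the number of source points in cube $\nu$, and put

$$
\mu_\nu^2=\frac{\delta^2}{\sigma^2}\sum_iw_\nu(X_i')^2\le\frac{\delta^2N_\nu}{\sigma^2}.
$$

Cubes with $\mu_\nu=0$ carry no information and can be ignored. For the others, the normalized projections of the responses onto the vectors $(w_\nu(X_i'))_{i\le n}$ are sufficient for $\theta$. They equal $y_\nu=\mu_\nu\theta_\nu+\xi_\nu$, where the $\xi_\nu$ are orthonormal linear forms in $z'/\sigma$. Thus (5) applies. Put

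$$
\alpha_\nu=\mathbb E(\theta_\nu\mid S_\nu)=\mathbb E\big(\tanh(\mu_\nu y_\nu)\mid S_\nu\big). \tag{9}
$$

Bounding KL by the $\chi^2$ divergence gives $I(\theta_\nu;S_\nu)\le\mathbb E\alpha_\nu^2$. By symmetry,

$$
\mathbb Ee^{x\tanh(\mu_\nu y_\nu)}\le\mathbb E\cosh(x\mu_\nu y_\nu)\le e^{x^2\mu_\nu^2(1+\mu_\nu^2)/2}.
$$

For $\mu_\nu\le1$, inequality (4) now gives $I(\theta_\nu;S_\nu)\le4\mu_\nu^2I(y_\nu;S_\nu)$. For $\mu_\nu>1$, the same bound follows from ordinary data processing.

Sum these bounds using (5) and $I(y;S)\le B\ln2$. A binomial tail bound and a union bound over the $n$ design points give $\mathbb E\max_\nu N_\nu\le C(n/k+\ell)$. The release also carries no more information than its length or the whole sample allows. Altogether,

$$
\mathcal I\le C\min\big\{n\delta^2,\ B,\ \delta^2(n/k+\ell)B\big\}. \tag{10}
$$

Take $\delta=c(r_Q\wedge\delta')$, where

$$
\delta'=\max\Big\{n^{-\frac1{2+a}},\ B^{-\frac1a},\ \min\big\{(nB)^{-\frac1{2+a+b}},(B\ell)^{-\frac1{2+a}}\big\}\Big\}.
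$$

For small $c$, the entry of (10) corresponding to the largest entry in $\delta'$ gives $\mathcal I\le m/8$. Also $n_Q\delta^2/\sigma^2\le m/4$. By (8), $R_B\ge c(\delta_B\wedge r_Q)^2/\ell$.

**The remaining terms.** Take $\varphi$ to be the identity and $g=0$, so that the source is uninformative. Two constant functions at distance $c/\sqrt{n_Q}$ give $R_B\ge c/n_Q$.

Next take $\delta=cr_Q$, $J=\lfloor m(1\wedge\epsilon/\delta)\rfloor$ and $f=\delta\sum_{j\le J}\omega_jw_j$. Then $\|f\|_1\le\epsilon$, and the information about $\omega$ is at most $n_Q\delta^2J/(2\sigma^2m)\le J/4$. The argument for (8) gives

$$
R_B\ge c\delta^2J/m\ge c(\epsilon\wedge r_Q)r_Q-C/n_Q .
$$

A suitable weighted average of the three lower bounds proves the theorem. ∎

### 7.4 Proof of Theorem 3

Use the construction of Section 7.3 with $\delta^2=2Kn^{-2/(2+a)}/\|w\|_2^2$. Put

$$
\eta=\frac m{n\delta^2}\asymp K^{-(1+a/2)}.
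$$

The assumed risk bound, the condition on $n_Q$ and (8) imply $\mathcal I\ge m/8$.

Call a cube *crowded* if $N_\nu>\Lambda$, where $\Lambda=16(1+n/k)/(\sigma^2\eta)$. We have $I(\theta_\nu;S_\nu)\le\mu_\nu^2/2$ and $\mathbb E\sum_\nu N_\nu^2\le n(1+n/k)$. In the decomposition (5), the crowded cubes therefore contribute to $\mathcal I$ at most

$$
\frac{\delta^2}{2\sigma^2}\cdot\frac{n(1+n/k)}\Lambda=\frac m{32}.
$$

For the other cubes,

$$
\mu_\nu^2\le\bar\mu^2:=\delta^2\Lambda/\sigma^2\le C(\delta^2+\delta^{b-a})/\eta^2.
$$

Since $b>a$, taking $c$ small in the statement makes both $\bar\mu^2$ and $\bar\mu^4/\eta$ as small as we wish. By (9) and $|\tanh x-x|\le|x|^3/3$,

$$
(1-\mu_\nu^2)\alpha_\nu=\mu_\nu\mathbb E(\xi_\nu\mid S_\nu)+r_\nu,\qquad \mathbb Er_\nu^2\le C\mu_\nu^6 .
$$

Jensen's inequality then yields

$$
\mathbb E\alpha_\nu^2\le C\bar\mu^2\,\mathbb E\big[\mathbb E(\xi_\nu\mid S,\theta)^2\big]+C\bar\mu^4\mu_\nu^2 .
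$$

Bessel's inequality gives $\sum_\nu\mathbb E(\xi_\nu\mid S,\theta)^2\le|\mathbb E(z'\mid S,\theta)|^2/\sigma^2$. Moreover $\sum_\nu\mu_\nu^2\le m/(\sigma^2\eta)$. Summing over cubes and averaging over $(X',U)$,

$$
\frac m8\le\frac m{32}+C\bar\mu^2\sup_g\mathrm{Rec}(g)+\frac{C\bar\mu^4}\eta\,m .
$$

The last term is at most $m/32$. Hence

$$
\sup_g\mathrm{Rec}(g)\ge cm/\bar\mu^2\ge c\eta^2(n\wedge k).
$$

The result follows from $k\asymp K^{-b/2}n^{b/(2+a)}$. ∎

### 7.5 Proof of Lemma 2

We interpolate along a Brownian path, as in entropy representations based on the Föllmer drift (Lehec, 2013). We then control the derivative by averaging the scores of several conditionally independent copies of $S$.

If $\rho>1/4$, the claim follows from $I(\theta;Y)\le\mathbb E|\theta|^2/2$. Otherwise multiply $Y$ by $\sqrt2$, which doubles both $\rho$ and $\mathbb E|\theta|^2$. Since $4e^{5/2}<50$, it suffices to prove

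$$
I(\theta;S)\le e^{5/2}\rho\Big(\tfrac12\mathbb E|\theta|^2+2I(S;Y\mid\theta)\Big) \tag{11}
$$

when $Y=\theta+\sqrt2\,\xi$ and $\rho\le1/2$.

**Interpolation.** Let $P(s\mid y)$ be the kernel that generates $S$. Discard any $s$ for which it vanishes almost everywhere. For $\tau\in[0,1]$, put

$$
p_\tau(s\mid y)=\mathbb E\,P(s\mid y+\sqrt{2-\tau}\,\xi).
$$

These functions are positive and smooth, and $\partial_\tau p_\tau=-\frac12\Delta p_\tau$. The score $\nabla\ln p_\tau(s\mid y)$ is the conditional mean of $\xi/\sqrt{2-\tau}$ given the output $s$. By Jensen's inequality,

$$
\sum_sp_\tau(s\mid y)\,e^{\langle x,\nabla\ln p_\tau(s\mid y)\rangle}\le e^{|x|^2/2}. \tag{12}
$$

Let $W$ be a standard Brownian motion independent of $\theta$. Set $D_\tau=\theta+W_\tau$ and $O_\tau=\tau\theta+W_\tau$, and define

$$
i(\tau)=\mathbb E\,\mathrm{KL}\big(p_\tau(\cdot\mid D_\tau)\,\big\|\,p_\tau(\cdot\mid O_\tau)\big).
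$$

Then $i(1)=0$. Also $i(0)\ge I(\theta;S)$, because $p_0(\cdot\mid\theta)$ is the conditional law of $S$ and $O_0=0$.

Given $(\theta,W_\tau)$, draw $S_1$ from $p_\tau(\cdot\mid D_\tau)$, and write

$$
\tilde v=\nabla\ln p_\tau(S_1\mid D_\tau),\qquad v=\nabla\ln p_\tau(S_1\mid O_\tau).
$$

For a fixed output $s$, with the scores evaluated at $s$, Itô's formula gives

$$
\begin{aligned}
dp_\tau(s\mid D_\tau)&=p_\tau(s\mid D_\tau)\langle\tilde v,dW\rangle,\\
d\ln p_\tau(s\mid D_\tau)&=\langle\tilde v,dW\rangle-\tfrac12|\tilde v|^2d\tau,\\
d\ln p_\tau(s\mid O_\tau)&=\langle v,dW\rangle+\big(\langle\theta,v\rangle-\tfrac12|v|^2\big)d\tau .
\end{aligned}
$$

For the fixed kernel $P$, we have $|\ln p_\tau(s\mid y)|=O(1+|y|^2)$ uniformly in $\tau$. By (12), $|\nabla\ln p_\tau|^2\le2|\ln p_\tau|$. All stochastic integrals that arise therefore have mean zero. The product rule yields

$$
-i'(\tau)=\mathbb E\langle\theta,v\rangle-\tfrac12\mathbb E|v-\tilde v|^2. \tag{13}
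$$

Realize $Y$ as $D_1$ plus independent standard Gaussian noise. The same calculation for $\sum_sp_\tau\ln p_\tau$ along $D_\tau$ gives

$$
\tfrac12\int_0^1\mathbb E|\tilde v|^2d\tau=I(S;D_1\mid\theta)\le I(S;Y\mid\theta). \tag{14}
$$

**Averaging the scores.** Fix $\tau$ and put $q=\lceil1/\rho\rceil\ge2$. Given $(\theta,W_\tau)$, draw $S_1,\dots,S_q$ independently from $p_\tau(\cdot\mid D_\tau)$. Define

$$
\bar v=\frac1q\sum_{j=1}^q\nabla\ln p_\tau(S_j\mid O_\tau),\qquad \hat\theta=\mathbb E(\theta\mid O_\tau,S_1,\dots,S_q).
$$

By (4) and (12), $\mathbb E|\mathbb E(v\mid\theta,W_\tau)|^2\le2i(\tau)$. Conditional independence therefore gives

$$
\mathbb E|\bar v|^2\le2i(\tau)+\frac{\mathbb E|v|^2}q\le2i(\tau)+\frac2q\big(\mathbb E|\tilde v|^2+\mathbb E|v-\tilde v|^2\big).
$$

Next, $I(\theta;O_\tau)\le\frac12\mathbb E|\theta|^2$. Using $p_\tau(\cdot\mid O_\tau)^{\otimes q}$ as a reference law shows that $I(\theta;S_1,\dots,S_q\mid O_\tau)\le q\,i(\tau)$. Applying (4) to the prior,

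$$
\mathbb E|\hat\theta|^2\le2\rho\Big(\tfrac12\mathbb E|\theta|^2+q\,i(\tau)\Big).
$$

The vector $\bar v$ is a function of $(O_\tau,S_1,\dots,S_q)$. Consequently

$$
\mathbb E\langle\theta,v\rangle=\mathbb E\langle\theta,\bar v\rangle=\mathbb E\langle\hat\theta,\bar v\rangle\le\tfrac12\mathbb E|\hat\theta|^2+\tfrac12\mathbb E|\bar v|^2 .
$$

Insert these bounds into (13). Since $1/q\le\rho\le1/2$ and $\rho q\le3/2$, the term in $\mathbb E|v-\tilde v|^2$ is absorbed, and

$$
-i'(\tau)\le\tfrac52\,i(\tau)+\rho\Big(\tfrac12\mathbb E|\theta|^2+\mathbb E|\tilde v|^2\Big).
$$

Multiply by $e^{5\tau/2}$ and integrate over $[0,1]$. Together with $i(1)=0$ and (14), this proves (11). ∎

### 7.6 Proof of Theorem 4

We first show that a transferable release is informative under every prior that is sufficiently spread out.

**Lemma 3.** *Let $g,g'$ be independent with a common finitely supported law $\pi$, and suppose that*

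$$
2^m\big(\mathbb P(g\notin G)+\mathbb P(\|g-g'\|_n\le2\delta)\big)\le1/20 .
$$

*Then every $(m,\delta)$-transferable release has $I(g;S\mid U)\ge m/13$.*

*Proof.* Draw a list $F=(g_1,\dots,g_{2^m})$ independently from $\pi$, draw a uniform index $J$, and put $g=g_J$. With probability at least $19/20$, the list lies in $G$ and all its other entries are farther than $2\delta$ from $g_J$. The entry nearest to $\hat f_F$ therefore has index $J$ with probability at least $0.7$. Fano's inequality gives

$$
I(J;S\mid F,U)\ge0.7\ln\frac{0.7}{2^{-m}}+0.3\ln\frac{0.3}{1-2^{-m}}\ge\frac m{13}.
$$

The left side is at most $I(J,F;S\mid U)=I(g;S\mid U)$. ∎

It remains to find a sub-Gaussian prior on an arbitrary packing. We use a Gaussian reweighting of the kind that appears in the optimality conditions of rate-distortion theory.

Let $G_0\subset G$ attain $H=H(\delta)$. Its Euclidean diameter is at most $D=8\delta\sqrt n$. Put $\rho=D^2/H=64/A$ and

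$$
\mathcal Z(x)=\sum_{h\in G_0}e^{-|h-x|^2/(2\rho)} .
$$

Let $x_*$ maximize $\mathcal Z$, and define $\pi(h)=e^{-|h-x_*|^2/(2\rho)}/\mathcal Z(x_*)$ for $h\in G_0$. For every $x$,

$$
\mathbb E_\pi e^{\langle x,g-x_*\rangle}=e^{\rho|x|^2/2}\,\frac{\mathcal Z(x_*+\rho x)}{\mathcal Z(x_*)}\le e^{\rho|x|^2/2}.
$$

The condition $\nabla\mathcal Z(x_*)=0$ says that $x_*$ is the mean of $\pi$. Hence $|h-x_*|\le D$ on $G_0$, and $\mathcal Z(x_*)\ge e^{H-D^2/(2\rho)}=e^{H/2}$. Every atom of $\pi$ thus has mass at most $e^{-H/2}$.

Distinct atoms are more than $2\delta$ apart in $\|\cdot\|_n$, and $2^me^{-H/2}\le(2e^{-4})^m\le1/20$. So Lemma 3 applies. Apply Lemma 2 to $\theta=g-x_*$ conditionally on $U$, and average over $U$. This gives

$$
\frac m{13}\le I(g;S\mid U)\le\frac{3200}A\big(\mathrm{Mem}+32n\delta^2\big),
$$

which is the claim. ∎

### 7.7 Proof of Theorem 5

The release combines a Gaussian random projection with the random binning of Slepian and Wolf (1973). Put $\delta_0=c_0\delta$. Until the last sentence of the proof, the constants do not depend on $c_0$.

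For the first assertion, let $\hat g$ be the projection of $Y$ onto a subspace attaining $\kappa(\delta_0)$, and put $V=\delta_0^2+\kappa(\delta_0)/n$. For the second, let $\hat g$ be the given estimator and put $V=\delta_0^2$. In both cases the error $e=\hat g-g$ satisfies $\mathbb E\|e\|_n^2\le V$.

**Encoding.** Let $q=\lceil C_1mV/\delta_0^2\rceil$ with $C_1$ large. Let $\Gamma$ be a $q\times n$ matrix with independent $N(0,1/(nq))$ entries. Round each coordinate of $\Gamma\hat g$, independently and without bias, to an adjacent multiple of $\sqrt{V/q}$. This gives a lattice point $R=\Gamma\hat g+r$ with $|r|\le\sqrt V$. Publish the image of $R$ under a uniformly random map from the lattice to $\{0,1\}^B$. The seed contains this map and $\Gamma$.

**Good events.** Fix $F$ and $g\in F$. Let $v$ range over the fewer than $2^m$ vectors $(h-g)/\|h-g\|_n$ with $h\in F\setminus\{g\}$. Each of the following holds with probability at least $0.95$, simultaneously for all $v$.

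1. $\|e\|_n^2\le20V$, by Markov's inequality.
2. $\langle v,e\rangle_n\le C\delta_0$. For the projection this follows from Gaussian tails and $m\le n\delta_0^2$. For the given estimator it follows from item 1.
3. $|\Gamma e|\le2\|e\|_n$, $\frac12\le|\Gamma v|^2\le2$, and $\langle\Gamma v,\Gamma e\rangle\le\langle v,e\rangle_n+C\|e\|_n\sqrt{m/q}$. This is Bernstein's inequality, conditionally on $e$.
4. $\langle\Gamma v,r\rangle\le C|\Gamma v|\sqrt{mV/q}$, by Hoeffding's inequality.

**Decoding.** On these events, $|R-\Gamma g|\le10\sqrt V$. By a volume bound, at most $2^mC_2^q$ lattice points lie within distance $10\sqrt V$ of $\Gamma F$. Take $B=m+\lceil q\log_2C_2\rceil+5$. The probability that one of these points other than $R$ has the same image as $R$ is at most $1/32$. So, with probability greater than $3/4$, all four events hold and the target recovers $R$.

Let $\hat f$ minimize $|R-\Gamma h|$ over $h\in F$. Then

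$$
\tfrac12\|\hat f-g\|_n^2\le|\Gamma(\hat f-g)|^2\le2\langle\Gamma(\hat f-g),\Gamma e+r\rangle\le C\delta_0\|\hat f-g\|_n .
$$

Fixing $c_0$ small enough gives $\|\hat f-g\|_n\le\delta$, and $B\le CmV/\delta^2$ proves both assertions. ∎

### 7.8 Proof of Theorem 6

Work with coefficients in the given basis. Each is observed with independent $N(0,1/n)$ noise. By the basic inequality, least squares over the $\ell_1$ ball has squared error at most four times the largest absolute noise coefficient. Its risk is thus at most $C\sqrt{\ell/n}$. Both upper bounds now follow from Theorem 5 and $\kappa\le n$.

For the lower bound, put $\mu^2=1/(8\ell)$ and $p=80\delta^2\ell$. For small $c$ we have $p\le1/2$. Let the $\theta_\nu$ be independent, equal to $0$ with probability $1-p$ and to each of $\pm1$ with probability $p/2$. Give $g$ the coefficients $\mu\theta_\nu/\sqrt n$.

If at most $2np$ coefficients are nonzero, their $\ell_1$ norm is at most $20\delta^2\sqrt{8n\ell}\le1$. Two independent draws differ in each coordinate with probability at least $p$. If they differ in at least $np/2$ coordinates, their squared distance is at least $5\delta^2$. By Chernoff's bound, each probability in Lemma 3 is at most $e^{-np/8}\le n^{-10m}$. Hence

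$$
I(\theta;S\mid U)\ge m/13. \tag{15}
$$

Condition on $U$ and consider one coordinate $y=\mu\theta_\nu+\xi$. For $t\in\{0,\pm1\}$, let $L_t(y)$ be the density of $y$ given $\theta_\nu=t$, divided by its marginal density. We have

$$
(1-p)(L_0-1)=-\tfrac p2\big[(L_1-1)+(L_{-1}-1)\big].
$$

Bounding KL by the $\chi^2$ divergence therefore gives

$$
I(\theta_\nu;S_\nu)\le\sum_t\mathbb P(\theta_\nu=t)\,\mathbb E\big[\mathbb E(L_t-1\mid S_\nu)^2\big]\le2p\max_{t=\pm1}\mathbb E\big[\mathbb E(L_t-1\mid S_\nu)^2\big].
$$

Now $L_{\pm1}\le2e^{\mu|y|}$. Split $L_t$ into $L_t\wedge6$ and a remainder. By Pinsker's inequality, the conditional mean of the bounded part has variance at most $CI(y;S_\nu)$. By the Cauchy–Schwarz inequality, the second moment of the remainder is at most

$$
4\,\mathbb E\big[e^{2\mu|y|}\mathbf 1\{|y|>1/\mu\}\big]\le Ce^{-1/(4\mu^2)}=Cn^{-2}.
$$

Summing with (5) gives $I(\theta;S\mid U)\le Cp(B+1)$. By (15), $B+1\ge cm/(\delta^2\ell)$. The additive $1$ can be absorbed because $\delta^2\ell$ is small. ∎
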